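# Downhill Drainage: the Price of Never Raising a Holding Cost, with Applications to Job Shops

Claude

*Autonomous unpublished manuscript*

## Abstract

In a minimum cost drainage of a fluid network, the total rate at which holding cost accrues never increases. An individual unit of fluid, however, may be moved to a more expensive buffer and left to wait there. We ask what it costs to forbid such moves. For multicommodity networks with time-invariant data, linear costs and no external arrivals, the worst-case factor is exactly

$$\gamma=\min_{\lambda>0}\frac{\mathrm e^{\lambda}-1}{\lambda^2}=1.5441\ldots$$

The upper bound allows flow costs and storage capacities. The lower bound is approached on a line, using many commodities and commodity-dependent capacities.

We use this structure to round fluid solutions for job shops with arbitrary nonnegative linear holding costs and unlimited buffers. For $K$ explicitly listed jobs, $m$ machines and $N$ operations, we obtain randomized polynomial-time algorithms. The approximation ratio is $O(1)$ if operations have unit length and no job has two operations on one machine. For general operations it is $O(\log m/\log\log m)$ with preemption and $O(\sqrt K\log m\log N)$ without. The exponent of $K$ cannot be lowered unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

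## 1 Introduction

This paper concerns the multiflow problem with holding costs (MHC) of Fleischer and Sethuraman [3]. Our main result determines how much is lost when fluid may only be moved to cheaper storage. We first formulate the question and explain its bearing on discrete scheduling. We then review earlier work and state our results.

### 1.1 Problem description and formulation

There are $m$ machines and $K$ commodities. Commodity $k$ moves in a directed graph $\mathcal N_k=(V_k\cup\{s\},A_k)$. These graphs share only the sink $s$, which no arc leaves. Put $V=\bigcup_kV_k$, $A=\bigcup_kA_k$ and $N=|A|$.

Arc $e$ is served by a machine $M(e)$. It has a processing time $0<p(e)<\infty$, the reciprocal of its capacity, and a flow cost $c(e)\ge0$. Node $v\in V$ has a holding cost $h(v)\ge0$, a storage capacity $a(v)\le\infty$, and a supply $d^\circ(v)\in[0,a(v)]$. We set $h(s)=0$.

In the free-flow version of [3], each $\mathcal N_k$ is a copy of one network, whose arcs are the machines. In the fixed-paths version, $\mathcal N_k$ is a path. If a route revisits a physical node, each visit is a separate buffer with its own storage capacity.

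For a static flow $F\in\mathbb R_+^A$, let $\partial F(v)$ be outflow minus inflow at $v$, and let $\mathrm{load}_M(F)=\sum_{e:M(e)=M}p(e)F(e)$. A *drainage* is a measurable map $f:[0,\infty)\to\mathbb R_+^A$ that vanishes after a finite horizon $T$ and satisfies

$$\mathrm{load}_M(f(t))\le1,\qquad 0\le d(t):=d^\circ-\int_0^t\partial f\le a,\qquad d(T)=0$$

for all $M$ and $t$. Its holding cost is $H(f)=\int h^{\mathsf T}d(t)\,dt$ and its flow cost is $C(f)=\int c^{\mathsf T}f(t)\,dt$. We assume that a drainage exists, and write $\mathsf{OPT}$ for the infimum of $H+C$.

**The downhill problem.** A simple path from $u$ to $v$ is *downhill* if $h(v)<h(u)$ or $v=s$. Its interior nodes are unrestricted. A static flow is downhill if it is a nonnegative combination of downhill paths. A drainage is downhill if $f(t)$ is downhill for almost every $t$. Let $\mathsf{OPT}^{\downarrow}$ be the infimum of $H+C$ over downhill drainages. *How large can $\mathsf{OPT}^{\downarrow}/\mathsf{OPT}$ be?*

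### 1.2 Motivation

The analysis in [3] rests on the fact that $h^{\mathsf T}d(t)$ is convex and decreasing along an optimal solution. Our question is whether the decrease can be arranged for each unit of fluid separately. In general it cannot be had for free. While a downstream machine is busy with urgent fluid, it may pay to push other fluid through a slow upstream machine into a more expensive buffer.

Fleischer and Sethuraman also report examples of Rote in which optimal flow travels around longer and longer cycles. In a downhill drainage, a unit of commodity $k$ makes at most $|V_k|$ moves, each along a simple path, and never rests twice at one node. The ratio above therefore limits what more complicated routing can gain.

A second motivation is the scheduling problem from which MHC arises. Let each commodity be one indivisible *job*, starting at a node $o_k$. Let storage be unlimited and all $p(e)$ be integers. A *schedule* takes each job along a walk to $s$. Traversing $e$ is an *operation* that needs $p(e)$ units of time on $M(e)$. A job's operations are performed in order, and a machine performs one operation at a time. The job pays $c(e)$, and it pays holding cost at the tail of $e$ until the operation is complete. When every $\mathcal N_k$ is a path, this is the job shop problem with holding costs.

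The usual way to round a relaxation of such a problem is to work in phases of doubling length. Here that can leave a job in a very expensive buffer for a whole phase. A downhill solution identifies places where a job can afford to stop.

### 1.3 Previous work and related problems

MHC is a separated continuous linear program. Fleischer and Sethuraman [3] gave an approximation scheme for it, and Weiss [18] gave a simplex algorithm for such programs. We are not aware of earlier work on the downhill restriction.

The closest result concerns quickest multicommodity flows with transit times. Fleischer and Skutella [4] showed that forbidding intermediate storage at most doubles the time horizon, and Groß and Skutella [6] showed that this is tight. That gap is caused by transit times. Without them, averaging a flow over its horizon removes intermediate storage with no loss in the horizon. For holding costs, the same averaging can lose an unbounded factor.

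For job shops with holding costs, Bertsimas, Gamarnik and Sethuraman [2] round the fluid solution to a schedule that is asymptotically optimal as the number of copies of a fixed set of jobs grows. Queyranne and Sviridenko [13] give polylogarithmic ratios for nonnegatively weighted sums of operation completion times. Holding cost is such a sum with weight $h(u)-h(v)$ on operation $(u,v)$, so their result covers costs that never increase along a route. When processing adds value, the weights are negative. We know of no earlier guarantee for that case that is independent of the numerical data.

We borrow several techniques. Randomly stretching a fractional schedule goes back to Schulz and Skutella [15], and doubling phases appear in Hall et al. [8]. Random delays come from Leighton, Maggs and Rao [9] and Shmoys, Stein and Wein [16]. Alignment at powers of two is used by Goldberg et al. [5]. Bansal, Kimbrel and Sviridenko [1] obtain $O(\log m/\log\log m)$ for preemptive makespan by bounding the expected contention at each instant. Srinivasan and Teo [17] give a constant ratio for the makespan of packet routing with a choice of paths. Mastrolilli and Svensson [11] use graph coloring to prove hardness of shop makespan.

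### 1.4 Our contribution

We prove that the supremum of $\mathsf{OPT}^{\downarrow}/\mathsf{OPT}$ is $\gamma$ (Theorems 4.1 and 4.2). When all holding costs are equal, downhill fluid goes directly to the sink. Thus $\gamma$ is also the exact price of forbidding intermediate storage when the objective is average delay.

For the scheduling problem of Section 1.2, we use MHC with the flow costs

$$\hat c(e)=c(e)+h(u)p(e),\qquad e=(u,v).$$

Let $\mathsf{FL}$ be its optimal value. Every schedule costs at least $\mathsf{FL}/(1+\gamma)$. In expected polynomial time we find schedules with the following expected costs.

| Setting | Expected cost divided by $\mathsf{FL}$ |
|---|---|
| Unit operations, no job has two arcs on one machine | $O(1)$ |
| Preemptive | $O(\log m/\log\log m)$ |
| Nonpreemptive | $O(\sqrt K\log m\log N)$ |
| Nonpreemptive, $h(v)\le\beta h(u)$ on every arc $(u,v)$, with $\beta\ge1$ | $O(\beta\log m\log N)$ |

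The third line is tight up to its logarithmic factors as a bound against $\mathsf{FL}$. Moreover, approximation within $K^{1/2-\varepsilon}$ is NP-hard, even with fixed routes and holding costs that never decrease along a route. Increasing holding costs therefore make the nonpreemptive problem much harder to approximate than decreasing ones.

## 2 Preliminaries

### 2.1 Input form and notation

In algorithmic statements the data are rational and jobs are listed individually. Logarithms inside $O(\cdot)$ are taken to be at least 1. Storage vectors are indexed by $V$. For a path $Q$, the sums of $p$ and $\hat c$ over its arcs are $p(Q)$ and $\hat c(Q)$. Flow cost measured with $\hat c$ is denoted $\hat C$.

From now on $\lambda=1.5936\ldots$ is the minimizer in the definition of $\gamma$. Differentiation shows that it is the unique positive root of the first equation below, and the second equation follows:

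$$\lambda=2(1-\mathrm e^{-\lambda}),\qquad \gamma=\frac1{\lambda(2-\lambda)}.\tag{1}$$

### 2.2 Tools for rounding

These facts are used only in Section 5.

**Fact 2.1** (Moser and Tardos [12]; Haeupler, Saha and Srinivasan [7, Theorem 2.2]). *Consider finitely many bad events determined by independent variables. Let $\Gamma(E)$ be the set of bad events other than $E$ that share a variable with $E$. Suppose numbers $x(E)\in(0,1)$ satisfy $\Pr[E]\le x(E)\prod_{E'\in\Gamma(E)}(1-x(E'))$ for all bad $E$. Repeatedly resample the variables of a bad event that holds. All bad events are then avoided after an expected number of at most $\sum_E x(E)/(1-x(E))$ resamplings. Any event $E$ holds at termination with probability at most $\Pr[E]\prod_{E'\in\Gamma(E)}(1-x(E'))^{-1}$.*

**Fact 2.2** (Leighton, Maggs and Rao [9]). *Suppose packets have simple paths of at most $D$ arcs, and each arc lies on at most $D$ paths. They can be routed in $O(D)$ steps, with one packet per arc per step, so that each packet spends $O(1)$ steps at each interior node of its path.*

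This form is proved in [14, Section 4]. The routing can be found in expected polynomial time [10, 12, 14].

**Lemma 2.3** *Let $\rho=1+\sum_{r\ge1}\min\{1,m/r!\}=O(\log m/\log\log m)$. Suppose jobs independently choose at most one machine each, and each machine is chosen at most once in expectation. Then the expected maximum number of jobs on a machine is at most $\rho-1$.*

**Proof:** By a union bound over sets of $r$ jobs, a given machine is chosen at least $r$ times with probability at most $1/r!$. Take a union bound over machines and sum over $r$. □

## 3 Structure and Use of Plans

We work with a relaxation in which fluid moves in instantaneous steps and machines may save unused capacity for later. Section 3.2 shows that the downhill restriction costs nothing in this relaxation. Section 3.3 converts the relaxation back to a drainage.

### 3.1 Plans

A *plan* $\Pi$ consists of times $0=b_0<b_1<\dots<b_r$ and static flows $F^1,\dots,F^r$. Its states are $x^0=d^\circ$ and $x^i=x^{i-1}-\partial F^i$. We require $0\le x^i\le a$, $x^r=0$, and

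$$\sum_{j\le i}\mathrm{load}_M(F^j)\le b_i\qquad\text{for all }i\text{ and }M.\tag{2}$$

Its costs are $C(\Pi)=\sum_ic^{\mathsf T}F^i$ and

$$H(\Pi)=\sum_i(b_i-b_{i-1})\,h^{\mathsf T}x^{i-1}=\sum_ib_i\,h^{\mathsf T}\partial F^i.\tag{3}$$

A plan is downhill if every $F^i$ is downhill.

**Lemma 3.1** *For every drainage $f$ with horizon $T$ there are plans $\Pi_r$, ending at time $T$, that have the same total flow on each arc as $f$ and satisfy $H(\Pi_r)\to H(f)$.*

**Proof:** Take $b_i=iT/r$ and $F^i=\int_{b_{i-1}}^{b_i}f$. Then $x^i=d(b_i)$, and $H(\Pi_r)$ is a Riemann sum of the continuous function $h^{\mathsf T}d$. □

### 3.2 Postponing uphill flow

**Lemma 3.2** *From any plan one can compute, in polynomial time, a downhill plan with the same times whose flows $G^i$ and states $y^i$ satisfy*

$$\sum_{j\le i}G^j\le\sum_{j\le i}F^j,\qquad h^{\mathsf T}y^i\le h^{\mathsf T}x^i\qquad\text{for all }i.$$

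*Each $G^i$ is given as a combination of downhill paths in which no node is both a start and an end.*

**Proof:** We maintain a backlog $R^i\ge0$ of postponed flow such that $\partial R^i=y^i-x^i$ on $V$. Initially $R^0=0$ and $y^0=d^\circ$.

At step $i$ let $R=R^{i-1}+F^i$, so that $\partial R=y^{i-1}-x^i$ on $V$. Decompose $R$ into cycles and simple paths, each path leading from a node with $\partial R>0$ to a node with $\partial R<0$. Discard the cycles. Let $G^i$ consist of the downhill paths and $R^i$ of the other paths. Setting $y^i=y^{i-1}-\partial G^i$ restores the invariant.

Since $G^i+R^i\le R^{i-1}+F^i$, the first claimed inequality holds, and with it (2). At each node, $\partial G^i(v)$ lies between $0$ and $\partial R(v)$. Hence $y^i(v)$ lies between $y^{i-1}(v)$ and $x^i(v)$, and $0\le y^i\le a$ by induction.

Every path of $R^i$ ends at a node at least as expensive as its start. Therefore $h^{\mathsf T}(y^i-x^i)=h^{\mathsf T}\partial R^i\le0$.

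At the last step $x^r=0$, so $\partial R\ge0$ on $V$. All paths then end at $s$ and are downhill. Thus $R^r=0$ and $y^r=0$. □

### 3.3 Spreading a plan over time

**Lemma 3.3** *For every plan $\Pi$ there is a drainage $f'$ with horizon $b_r\mathrm e^\lambda/\lambda$, the same total flow on each arc, and $H(f')=\gamma H(\Pi)$. If $\Pi$ is downhill, so is $f'$.*

**Proof:** Let $Z$ have density $\varphi(z)=1/(\lambda z)$ on $[1/\lambda,\mathrm e^\lambda/\lambda]$. Then $\mathbb EZ=\gamma$. Define

$$f'(t)=\sum_i\frac{\varphi(t/b_i)}{b_i}\,F^i.$$

The coefficient of $F^i$ is at most $1/(\lambda t)$, and it vanishes unless $b_i\le\lambda t$. By (2),

$$\mathrm{load}_M(f'(t))\le\frac1{\lambda t}\sum_{i:\,b_i\le\lambda t}\mathrm{load}_M(F^i)\le1.$$

Let $x(t)=x^i$ on $[b_i,b_{i+1})$, and $x(t)=0$ for $t\ge b_r$. The storage under $f'$ is

$$d^\circ-\sum_i\Pr[Zb_i\le t]\,\partial F^i=\mathbb E\,x(t/Z).$$

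This lies between $0$ and $a$ and vanishes at the stated horizon. Finally,

$$H(f')=\mathbb E\int_0^\infty h^{\mathsf T}x(t/Z)\,dt=\mathbb EZ\cdot H(\Pi).$$

The remaining claims follow directly from the definition of $f'$. □

## 4 The Price of Downhill Drainage

### 4.1 The upper bound

**Theorem 4.1** *For every drainage $f$ with horizon $T$ there is a downhill drainage $f'$ with $H(f')\le\gamma H(f)$ and horizon $T\mathrm e^\lambda/\lambda<3.1\,T$ that sends no more total flow than $f$ on any arc. In particular, $\mathsf{OPT}^{\downarrow}\le\gamma\,\mathsf{OPT}$.*

**Proof:** Let $T'=T\mathrm e^\lambda/\lambda$. Let $\mathcal F$ be the set of downhill drainages with horizon $T'$ that send no more than $f$ on any arc. Lemmas 3.1, 3.2 and 3.3, applied in turn, give $\inf_{\mathcal F}H\le\gamma H(f)$.

The downhill static flows form a polyhedral cone. Hence $\mathcal F$ is closed, bounded and convex in $L^2([0,T'];\mathbb R^A)$, and so is weakly compact. The continuous affine functional $H$ attains its infimum on $\mathcal F$. □

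### 4.2 A matching lower bound

**Theorem 4.2** *For every $\varepsilon>0$ there is an instance on a directed line with $\mathsf{OPT}^{\downarrow}\ge(\gamma-\varepsilon)\mathsf{OPT}>0$. It has commodity-dependent capacities, unit holding costs, no flow costs and unlimited storage.*

**Proof:** Put $\kappa=4\gamma$ and fix $q>1$. The line is $v_K\to\dots\to v_1\to v_0=s$, and arc $i$ is $(v_{i+1},v_i)$. Commodity $j\in\{1,\dots,K\}$ has supply $w_j=q^{-j}-q^{-j-1}$ at $v_j$. Its processing time on arc $i<j$ is

$$p_{ij}=\kappa q^i(q^j-q^i).$$

It does not use arcs $i\ge j$, and for these we write $p_{ij}=0$.

*A cheap drainage.* Let $\psi(x)=\ln x-1+1/x$ for $x\ge1$. The derivative of $\psi(\mathrm e^y)\mathrm e^{-y}$ is $(2(1-\mathrm e^{-y})-y)\mathrm e^{-y}$. So $\psi(x)/x$ increases up to $x^*=\mathrm e^\lambda$ and decreases afterwards. By (1), its maximum is $(\lambda/2)(1-\lambda/2)=1/\kappa$. Thus $\kappa\psi(x^*)=x^*$ and $\kappa\psi'(x^*)=1$. Define

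$$\omega(x)=\begin{cases}\kappa\psi(x),&1\le x\le x^*,\\ x,&x\ge x^*.\end{cases}$$

Then $\omega$ is continuously differentiable, and $\omega(x)/x$ is nondecreasing and at most 1. The function $\psi'(x)=(x-1)/x^2$ decreases for $x\ge2$, and $x^*>2$. Hence

$$\omega'(x)\ge\kappa(x-1)/x^2\qquad(x\ge1).\tag{4}$$

Label the fluid of commodity $j$ by $b\in[q^j,q^{j+1})$, with density $b^{-2}$. Let label $b$ cross arc $i<j$ at time $q^i\omega(x)=b\,\omega(x)/x$, where $x=b/q^i$. These times are nondecreasing along the route, so storage is nonnegative. They are all at most $b$.

On arc $i$ the crossing time is strictly increasing in $b$, with derivative $\omega'(x)$. While label $b$ is crossing, the load on the arc is therefore

$$\frac{p_{ij}\,b^{-2}}{\omega'(x)}\le\frac{\kappa(x-1)/x^2}{\omega'(x)}\le1,$$

by $q^j\le b$ and (4). So this is a drainage, and

$$\mathsf{OPT}\le\int_q^{q^{K+1}}b\cdot b^{-2}\,db=K\ln q.\tag{5}$$

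*Downhill drainages.* Every downhill path ends at $s$, so buffers that start empty remain empty. A downhill drainage thus sends commodity $j$ from $v_j$ to $s$ at some rate $y_j(t)$. These rates satisfy $\int y_j=w_j$ and $\sum_jp_{ij}y_j(t)\le1$, and the cost is $\sum_j\int t\,y_j(t)\,dt$.

Let $\tau=\kappa/(2q)$ and $Y(t)=\sum_j(\tau q^j-t)y_j(t)$. We bound $\int Y$ over three ranges.

- For $t\in[\tau q^i,\tau q^{i+1})$ with $0\le i<K$, we have $\tau q^j-t\le\tau p_{ij}/(\kappa q^i)$ for every $j$. So $Y(t)\le\tau/(\kappa q^i)$, and the interval contributes at most $\tau^2(q-1)/\kappa$.
- For $t\ge\tau q^K$, we have $Y(t)\le0$.
- For $t<\tau$, we have $\tau q^j-t\le\tau p_{0j}/\kappa+\tau$. Since $\sum_jw_j\le1$, this range contributes at most $\tau^2/\kappa+\tau\le3\gamma$.

The cost equals $\sum_j\tau q^jw_j-\int Y$, and $\sum_j\tau q^jw_j=K\tau(q-1)/q$. Therefore

$$\mathsf{OPT}^{\downarrow}\ge K(q-1)\Big(\frac\tau q-\frac{\tau^2}\kappa\Big)-3\gamma=\gamma K\,\frac{q-1}{q^2}-3\gamma.$$

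Compare this with (5), letting $K\to\infty$ and then $q\to1$. □

**Remark.** The constant is unchanged if moves between nodes of equal cost are allowed. Perturb the holding costs in Theorem 4.2 so that they increase strictly toward the sink and remain within $[1,1+\eta]$. The same lower bound holds, and (5) grows by a factor of at most $1+\eta$.

## 5 Job Shops with Holding Costs

We now turn to the scheduling problem of Section 1.2. Storage is unlimited and processing times are positive integers. All algorithms in this section run in expected polynomial time.

### 5.1 A lower bound and a computable plan

**Lemma 5.1** *Every schedule, preemptive or not, costs at least $\mathsf{FL}/(1+\gamma)$.*

**Proof:** Let the schedule have holding cost $H$ and flow cost $C$. Let the $b_i$ be the completion times of its operations, and let $F^i$ indicate the operations completed at $b_i$. This is a plan with holding cost $H$ and with $\hat C\le C+H$. Apply Lemma 3.3. □

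**Lemma 5.2** *Let $I$ be the least integer with $2^I\ge|V|\sum_ep(e)$. A downhill plan with step times $1,2,4,\dots,2^I$ and $H+\hat C\le2\,\mathsf{FL}$ can be computed in polynomial time.*

**Proof:** Plans with these times are the feasible points of a linear program of polynomial size. By Lemma 3.2, it suffices to show that its optimum is at most $2\,\mathsf{FL}$.

Lemmas 3.1 and 3.2 give downhill plans with $H+\hat C\le\mathsf{FL}+\eta$ for every $\eta>0$. Take one. Rank the nodes of $\mathcal N_k$ by holding cost, with $s$ lowest. Each downhill path lowers the rank, so the paths of job $k$ have total weight at most $|V_k|$. The total load on any machine is therefore at most $2^I$.

Move each step from its time $b$ to the least power of two that is at least $\max\{b,1\}$, or to $2^I$ if that is smaller. Merge steps that coincide. This preserves their order and condition (2).

The new time is at most $2b+1$, and every $h^{\mathsf T}\partial F^i$ is nonnegative. By (3), the new holding cost is at most $2H+h^{\mathsf T}d^\circ$. Finally $h^{\mathsf T}d^\circ\le\hat C$, because each job must leave its origin and $p\ge1$. □

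### 5.2 Phases

**Lemma 5.3** *One can sample, independently for each job $k$, nodes $o_k=u_{k,0},u_{k,1},\dots,u_{k,I+1}=s$ of nonincreasing holding cost, and simple, possibly empty, paths $Q_{k,i}$ from $u_{k,i-1}$ to $u_{k,i}$, such that:*

1. *$p(Q_{k,i})\le2^i$.*
2. *$\sum_k\mathbb E\,\mathrm{load}_M(Q_{k,i})\le2^i$ for every $M$ and $i$.*
3. *The budgets $B_{k,i}=2^ih(u_{k,i-1})+\hat c(Q_{k,i})$ satisfy $\sum_{k,i}\mathbb EB_{k,i}\le10\,\mathsf{FL}$.*

**Proof:** Take the plan of Lemma 5.2, with the path decompositions and states $y^i$ of Lemma 3.2. The paths of step $i$ that start at $u$ have total weight at most $y^{i-1}(u)$. At that step, let a job at $u$ take such a path with probability equal to its weight divided by $y^{i-1}(u)$, and otherwise stay. By induction the job is at $v$ after step $i$ with probability $y^i(v)$, and it takes each path with probability equal to the path's weight.

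This gives job $k$ a walk $v_0,e_1,v_1,\dots,e_l,v_l=s$, with times $0=t_0<t_1\le\dots\le t_l$ for its arcs. Put

$$W_k=\sum_j\big[(t_j-t_{j-1})h(v_{j-1})+\hat c(e_j)\big].$$

Then $\sum_k\mathbb EW_k\le2\,\mathsf{FL}$.

Let $\sigma_j=t_j+p(e_1)+\dots+p(e_j)$, so that $\sigma_0=0$ and $\sigma_1\ge2$. The walk consists of at most $|V_k|$ simple paths, so $\sigma_l\le2^{I+1}$. Let $\bar h_j=\min_{j'\le j}h(v_{j'})$, and call $j$ a *record* if $h(v_j)=\bar h_j$. Define $u_{k,i}=v_j$ for the last record $j$ with $\sigma_j\le2^i$. Obtain $Q_{k,i}$ by deleting cycles from the corresponding part of the walk.

Property 1 is immediate. Every arc of $Q_{k,i}$ has $t_j\le2^i$, so property 2 follows from (2).

Let $\Delta_j=\bar h_{j-1}-\bar h_j\ge0$. Since $\bar h$ changes only at records, $h(u_{k,i})=\sum_{j:\sigma_j>2^i}\Delta_j$. Consequently

$$\sum_{i\ge1}2^ih(u_{k,i-1})\le4\sum_j\Delta_j\sigma_j=4\sum_j\bar h_{j-1}(\sigma_j-\sigma_{j-1})\le4W_k.$$

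Also $\sum_i\hat c(Q_{k,i})\le W_k$. This gives property 3. □

Our schedules execute phases $1,\dots,I+1$ in order. In phase $i$, job $k$ traverses $Q_{k,i}$. Its holding cost at the two endpoints is at most $h(u_{k,i-1})$ times the length of the phase. It remains to control that length and the time spent at interior nodes.

### 5.3 Unit operations

**Theorem 5.4** *Suppose all processing times are 1 and no job has two arcs on the same machine. Then one can find a nonpreemptive schedule of expected cost $O(\mathsf{FL})$.*

**Proof:** We first turn property 2 into a worst-case bound. Let $r_i=8\cdot2^i$. For each machine $M$, phase $i$, and set of $r_i$ jobs, define the bad event $E$ that all these jobs use $M$ in phase $i$. Discard events of probability zero, and put $x(E)=2^{r_i}\Pr[E]$.

Let $\pi_{kMi}$ be the probability that job $k$ uses $M$ in phase $i$. Properties 1 and 2 give $\sum_M\pi_{kMi}\le2^i$ and $\sum_k\pi_{kMi}\le2^i$. Hence, for every job $k$,

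$$\sum_{E\text{ involving }k}x(E)\le\sum_{i\ge1}2^{r_i}\,2^i\,\frac{(2^i)^{r_i-1}}{(r_i-1)!}\le\sum_{i\ge1}r_i(\mathrm e/4)^{r_i}<\frac12.$$

The product of $1-x(E)$ over these events is thus at least $1/2$. An event of phase $i$ involves $r_i$ jobs, so Fact 2.1 applies.

A bad event that holds can be found by counting, and the expected number of resamplings is at most $K$. At termination, each machine is used fewer than $r_i$ times in phase $i$. The probability of any outcome for a single job has at most doubled, so $\sum_{k,i}\mathbb EB_{k,i}\le20\,\mathsf{FL}$.

Represent each machine by an arc, and join consecutive machines of each $Q_{k,i}$ by a private arc. Fact 2.2 then executes phase $i$ in time $O(2^i)$, with each job spending $O(1)$ steps at each interior node. Job $k$ pays $O(B_{k,i})$ in this phase. □

### 5.4 Preemptive schedules

**Theorem 5.5** *For arbitrary processing times, one can find a preemptive schedule of expected cost at most $20\rho\,\mathsf{FL}$.*

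**Proof:** Fix phase $i$ and let $D=2^i$. In a tentative schedule, each job waits for an independent uniform delay in $\{0,\dots,D-1\}$ and then traverses its path without pause. Let $\Lambda(t)$ be the largest number of jobs on one machine at time $t\in[0,2D)$.

By property 2, the expected number on any given machine is at most 1. Apply Lemma 2.3 to the jobs other than $k$. It gives $\mathbb E\Lambda(t)\le\rho$, even conditionally on the paths and delay of job $k$.

Cut $[0,2D)$ at the start of each operation, at its end, and one unit before its end. Execute the pieces in order. A piece of length $\delta$ takes real time $\Lambda\delta$, with each machine serving its jobs in turn.

Suppose an operation $e$ of job $k$, other than its first in this phase, is tentatively scheduled in $[t,t+p(e))$. The job's stay at the tail of $e$ falls within the execution of $[t-1,t+p(e))$. Its conditional expected length is thus at most $2\rho\,p(e)$. The conditional expected length of the phase is at most $2\rho D$. So job $k$ pays at most $2\rho B_{k,i}$ in conditional expectation, and property 3 finishes the proof. □

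### 5.5 Nonpreemptive schedules

Without preemption there is a new difficulty. A long operation may deliver a job to an expensive buffer, from which it must be removed quickly. We therefore attach to each long operation a short continuation that ends at a cheap node.

**Theorem 5.6** *One can find a nonpreemptive schedule of expected cost $O(\sqrt K\rho\log N)\,\mathsf{FL}$. If $\beta\ge1$ and $h(v)\le\beta h(u)$ on every arc $(u,v)$, one can also achieve $O(\beta\rho\log N)\,\mathsf{FL}$.*

**Proof:** Fix phase $i$, and let $D=2^i$ and $g=\lceil\sqrt K\rceil$. Split the jobs into at most $g$ fixed groups of at most $g$ jobs each. The groups are served one after another.

*Step 1: Segments.* Consider one path $Q=Q_{k,i}$. Identify each of its nodes with the total processing time of the arcs preceding it. Let $\tilde h$ be $h$ rounded up to a power of two, with zeros unchanged, and reset $\tilde h=0$ at the last node. For real $\xi\ge0$, let $\tilde h(\xi)$ be the value at the last node not exceeding $\xi$. Then

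$$\Phi:=\int_0^\infty\tilde h\le2\hat c(Q).$$

Cut $Q$ into *segments*, beginning at its first node. A segment starts with one arc, its *lead*. Say the lead has length $p$ and ends at $y$. Let $z$ be the last node minimizing $\tilde h$ among the nodes in the *window* $[y,y+p/g]$. The segment continues from $y$ to $z$, and we call this part its *continuation*. The next segment starts at $z$. The *size* $L$ of a segment is $p$ rounded up to a power of two.

We claim that

$$\sum_{\text{segments}}p\,\tilde h(z)\le3g\Phi.\tag{6}$$

Fix $\xi$, and let $z_1<\dots<z_r$ be the ends of the segments whose windows contain $\xi$. Each has $\tilde h(z_j)\le\tilde h(\xi)$. All but the last precede the last window, and so precede $\xi$. For $j\le r-2$, the node $z_{j+1}$ therefore lies in the window of segment $j$, after $z_j$. By the choice of $z_j$, we get $\tilde h(z_{j+1})\ge2\tilde h(z_j)$. Hence $\sum_j\tilde h(z_j)\le3\tilde h(\xi)$. Integrating over $\xi$ proves (6).

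*Step 2: Batches.* A *batch* is a set of segments of one size $L$, from different jobs of one group, whose leads use distinct machines. We execute it in time $5L$ as follows.

First run the leads in parallel, timed so that all finish at time $L$. Then run rounds $\ell=1,2,4,\dots$ until all continuations are complete. In round $\ell$ the jobs move one at a time. Each advances without pause to the last node minimizing $\tilde h$ in $[y,\min\{y+\ell,z\}]$. These targets never move backward.

Round $\ell$ takes time at most $g\ell$. A job that has not reached $z$ when this round begins has $\ell/2<z-y\le L/g$. The rounds therefore take at most $4L$ in total.

Whenever such a job is idle in round $\ell$, the value of $\tilde h$ at its node is at most the minimum of $\tilde h$ on $[y,y+\ell/2]$. For $\ell=1$ this uses the integrality of the processing times. Measured by $\tilde h$, its idle cost in the round is at most $4g\int_{y+\ell/4}^{y+\ell/2}\tilde h$. Sum over the rounds and add the cost while moving. Between completing its lead and reaching $z$, the job pays at most $5g\int_y^z\tilde h$. Over all its segments this is at most $5g\Phi$.

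*Step 3: Forming the batches.* Each job chooses an independent uniform delay in $\{0,\dots,2D-1\}$. Starting there, it lays out consecutive intervals of integers, with $L$ integers for each segment of size $L$. The sizes sum to at most $2D$, so all intervals lie in $[0,4D)$. The *slot* of a segment is the unique multiple of $L$ in its interval.

Within a group, the segments with slot $t$ and size $L$ form a *block*. A job has at most one segment in a block. Split each block into as many batches as the largest number of its leads on one machine. Execute the blocks in order of their slots, allowing exactly $5L$ for each batch. This respects the order of every job's segments.

A segment has a given slot with probability at most $L/(2D)\le p/D$. By property 2 and Lemma 2.3, a block has at most $\rho$ batches in expectation. There are $4D/L$ possible slots for size $L$, so that size takes expected time at most $20\rho D$.

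At most $1+\log_2N$ sizes lie in $(D/N,D]$. Smaller sizes take time at most $5D$ altogether, since there are at most $N$ segments. So a group, or any fixed subset of it, takes expected time at most $\alpha D$, where

$$\alpha=5+20\rho(1+\log_2N).$$

*Step 4: The cost of job $k$.* Condition on its paths. Each of its segments adds at most one batch to the schedule of the other jobs. The expected length of the phase is therefore at most $(g\alpha+10)D$.

Let $\nu(t)$ be the time taken by the blocks with slot $t$ in the group of $k$, when $k$ is omitted. Then $\nu$ is independent of job $k$, and $\mathbb E\sum_t\nu(t)\le\alpha D$.

Let $z$ separate two segments of job $k$, with leads of lengths $p,p'$ and sizes $L,L'$. Let $J$ be the union of their two intervals. The job stays at $z$ for time at most

$$\sum_{t\in J}\nu(t)+5(L+L').$$

Each $t$ lies in $J$ with probability at most $(L+L')/(2D)$. So the expected stay is at most $(\alpha+10)(p+p')$. By (6), and since $\sum p'\tilde h(z)\le\Phi$, these stays cost at most $(\alpha+10)(3g+1)\Phi$ in expectation.

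Adding the continuations, the endpoints and the flow cost, job $k$ pays $O(g\alpha)B_{k,i}$ in conditional expectation. Property 3 gives the first claim.

For the second claim, put all jobs in one group and make every continuation empty. A batch of any cardinality then fits in time $L$. The left side of (6) is at most $2\beta\hat c(Q)$. Steps 3 and 4 now give $O(\beta\alpha)B_{k,i}$. □

### 5.6 The square root is necessary

**Theorem 5.7** *Consider nonpreemptive job shops with fixed routes that use no machine twice, no flow costs, and holding costs that are nondecreasing along each route until the sink.*

1. *There are instances in which every schedule costs at least $\sqrt K\,\mathsf{FL}/42$.*
2. *For fixed $\varepsilon\in(0,1/2)$, no polynomial-time algorithm has ratio $K^{1/2-\varepsilon}$ unless $\mathsf P=\mathsf{NP}$. No randomized one has this expected ratio unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

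*Both statements hold with $m$, $N$ and all processing times polynomial in $K$.*

**Proof:** Let $G$ be a graph on $\{1,\dots,K\}$ with chromatic number $\chi$, and let $L=2K^2$. The machines are $M_0,\dots,M_K$. Job $v$ begins with a *long* operation of length $L$ on $M_v$. It then has a unit operation on $M_u$ for each neighbor $u$, and finally an operation of length $K$ on $M_0$. Its holding cost is $1/L$ until the long operation ends, and $1/K$ afterwards.

*A coloring gives a schedule.* Number the colors $0,\dots,\chi-1$. Start job $v$ of color $j$ at time $2Lj+2K(v-1)$, and run it without pause. It finishes by $2L(j+1)$, so different colors do not interact. Within a color, the parts of the jobs after their long operations are disjoint in time. They also avoid the machines used for that color's long operations. The schedule is feasible, and each job pays at most $2\chi+2\le4\chi$.

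*A schedule gives an independent set.* Let a schedule cost $\zeta K$, so that $\zeta\ge1$. Let $t_v$ be the time at which the long operation of $v$ ends. At least $K/2$ jobs pay at most $2\zeta$. Each of these has $t_v\le2\zeta L$ and finishes by $t_v+w$, where $w=2\zeta K$. Since $\lceil2\zeta\rceil\le3\zeta$, some half-open interval of length $L$ contains $t_v$ for a set $U$ of at least $K/(6\zeta)$ of these jobs.

Let $u,v\in U$ be adjacent, with $t_v\le t_u$. Job $v$ needs $M_u$ after time $t_v$, and $M_u$ is occupied by $u$ throughout $[t_v,t_u]$. Hence $t_u\le t_v+w$.

Now fix $v\in U$. Every $u\in U$ with $|t_u-t_v|\le w$ uses $M_0$ for $K$ units of time within $[t_v-w,t_v+2w]$. There are at most $3w/K=6\zeta$ such jobs, and they include $v$ and all its neighbors in $U$. The greedy algorithm on $U$ therefore finds an independent set of size at least

$$\frac{K}{36\zeta^2}.\tag{7}$$

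*Statement 1.* Let $G$ be complete. Then (7) gives $\zeta\ge\sqrt K/6$. Performing all operations in a single step at time $2L$ is a plan with $H=2K$ and $\hat C\le3K$. By Lemma 3.3, $\mathsf{FL}\le(2\gamma+3)K<7K$.

*Statement 2.* Apply the supposed algorithm to the instance built from any induced subgraph of $G$. It returns a schedule with $\zeta\le4\chi K^{1/2-\varepsilon}$. By (7), we find an independent set containing at least a $1/(576\chi^2K^{1-2\varepsilon})$ fraction of that subgraph.

Repeatedly removing such sets colors $G$ with $O(\chi^2K^{1-2\varepsilon}\log K)$ colors, and with no more than $K$. The geometric mean of these two bounds is $O(\chi K^{1-\varepsilon}\sqrt{\log K})$. But approximating $\chi$ within $K^{1-\varepsilon'}$ is NP-hard for every $\varepsilon'>0$ [19].

For a randomized algorithm, Markov's inequality and repetition give twice the expected ratio with high probability, and the same argument applies. □

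## 6 Conclusions

With time-invariant data and no arrivals, forbidding fluid to wait in a more expensive buffer raises the optimal cost by a factor of at most $1.5441\ldots$, and no smaller constant is valid. For job shops with unlimited buffers, the same structure gives rounding guarantees that hold for any number of jobs and any nonnegative linear holding costs. Without preemption, the worst-case gap to the fluid relaxation is $\sqrt K$ up to logarithmic factors.

Our lower bound for $\gamma$ uses an unbounded number of commodities. We have not determined the price of downhill drainage for a single commodity. Nor have we tried to optimize the logarithmic factors in Theorems 5.5 and 5.6.
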